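# Cluster Sets of Descent Methods for Strictly ∇-Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For strictly ∇-monotone equilibrium problems in $\mathbb R^n$, every cluster point of the two penalized gap function methods of Bigi and Passacantando is a solution. We study which sets of cluster points occur. If the bifunction and the regularizer are of class $C^2$ and the regularizer is strongly convex, the iterates converge whenever the solution set has dimension at least $n-1$. Hence they always converge for $n\le2$, and for $n\ge3$ their cluster set is a continuum in an affine subspace of codimension two. Conversely, every such continuum in the interior of the feasible region occurs for some $C^\infty$ bifunction. With a polynomial bifunction, the iterates can be made to follow the flow of any polynomial vector field that points into a ball of $\mathbb R^{n-2}$. With $C^1$ data, convergence can already fail in the plane.

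**Keywords:** *Equilibria, gap function, constraint linearization, ∇-monotonicity, convergence of iterates*

## 1 Introduction

Equilibrium problems include optimization, variational inequalities and Nash games as special cases [3, 4]. A standard way to solve them is to decrease a gap function along the direction supplied by a regularized subproblem [5, 6]. When the constraints are nonlinear, the subproblem can be simplified by linearizing them, and an exact penalty term then controls infeasibility [2, 7].

Bigi and Passacantando [1] gave two methods of this kind with a fixed regularization parameter. They proved that all cluster points are solutions if the bifunction is strictly ∇-monotone. For variational inequalities this assumption makes the solution unique, so the whole sequence converges. For general bifunctions it does not, and one may ask what the set of cluster points can be.

The answer depends on the number of directions transversal to the solution set. For $C^2$ data and a strongly convex regularizer, we prove that the iterates converge along a path of finite length if there is at most one such direction. No error bound, Łojasiewicz inequality or nondegeneracy of the constraints is assumed.

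With two transversal directions, the iterates can spiral around the solution set while drifting along it, and we show that the drift can be prescribed. For given parameters of the methods, every continuum (nonempty compact connected set) that lies in the interior of the feasible region and in an affine subspace of codimension two is the cluster set for some $C^\infty$ bifunction. Polynomial bifunctions already produce a circle in $\mathbb R^4$ and, for the second method, the Lorenz attractor in $\mathbb R^5$.

Section 2 describes the methods. Section 3 proves the convergence theorem, and Section 4 constructs the prescribed cluster sets. Section 5 compares the results with related work.

## 2 Preliminaries

The problem is to
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall\,y\in C. \tag{EP}$$
Its solution set is denoted by $S$, and $\|\cdot\|$ is the Euclidean norm. We work in the setting of [1].

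- The set $C=\{x\in\mathbb R^n: c_i(x)\le0,\ i=1,\dots,m\}$ lies in a bounded polyhedron $D$. The $c_i$ are convex and $C^2$, and all are negative at some point $\hat x$.
- The bifunction $f$ is $C^1$. For $x\in D$, $f(x,x)=0$ and $f(x,\cdot)$ is convex on $D$. Only the values and gradients of $f$ on $D\times D$ are used.
- The regularizer $h$ is $C^1$. On $D\times D$ it is nonnegative and strictly convex in $y$, and it satisfies $h(x,x)=0$, $\nabla_yh(x,x)=0$ and $\langle\nabla_xh(x,y)+\nabla_yh(x,y),y-x\rangle\ge0$.
- The bifunction $f$ is *strictly ∇-monotone* on $D$ (see also [8]):
$$\sigma(x,y):=\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle>0\qquad\forall\,x,y\in D,\ x\ne y. \tag{1}$$

Fix $\alpha>0$ and $p\in[1,\infty]$. Put $g=f+\alpha h$ and
$$\ell_i(x,y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle,\qquad P(x)=\{y\in D:\ell_i(x,y)\le0\ \ \forall i\}\supseteq C.$$
Let $y_\alpha(x)$ minimize $g(x,\cdot)$ over $P(x)$. The search direction and the penalized gap function are
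$$d(x)=y_\alpha(x)-x,\qquad \psi(x)=-g(x,y_\alpha(x))+\varepsilon^{-1}\|c^+(x)\|_p,$$
where $c_i^+=\max\{0,c_i\}$.

Write $G=\nabla_yg$. Every Lagrange multiplier vector $\lambda\ge0$ associated with $y=y_\alpha(x)$ satisfies
$$\langle G(x,y),z-y\rangle+\sum_i\lambda_i\ell_i(x,z)\ge0\qquad\forall\,z\in D. \tag{2}$$
Taking $z=\hat x$ shows that the multipliers are bounded uniformly in $x\in D$.

The two methods of [1] use parameters $\beta,\gamma\in(0,1)$ and $\delta>0$, and start from $x^0\in D$. An iteration runs as follows.

1. Compute $d^k=d(x^k)$ and a multiplier vector $\lambda^k$. Stop if $d^k=0$.
2. Reduce $\varepsilon$ along a prescribed null sequence until $1/\varepsilon\ge\|(\lambda^k)^+\|_{p^*}$. Here $p^*$ is the dual exponent, and $(\lambda^k)^+$ retains only the components with $c_i(x^k)>0$. Algorithm 2 also requires $\psi(x^k)>0$.
3. Set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
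$$\psi(x^k)-\psi(x^k+td^k)\ge\begin{cases}\beta t^2\|d^k\|&\text{(Algorithm 1)},\\ \beta t^2\big[\psi(x^k)+\delta\|c^+(x^k)\|_p\big]&\text{(Algorithm 2)}.\end{cases} \tag{3}$$

**Theorem 2.1** ([2]; [1, Theorems 3.2 and 3.3 and their proofs]) *The map $d$ is continuous on $D$ and vanishes exactly on $S$. Both algorithms are well defined and change $\varepsilon$ finitely many times. If they do not stop, every cluster point of $\{x^k\}$ belongs to $S$.*

We consider only infinite sequences, and write $\Omega$ for the set of cluster points. Let $F(x)=\nabla_yf(x,x)=G(x,x)$.

**Lemma 2.1** *The map $F$ is monotone on $D$, the set $S$ is compact and convex, and $\Omega$ is a continuum.*

**Proof.** Let $x\ne y$ be in $D$, $v=y-x$ and $0<r<1$. By (1), the function
$$t\mapsto f(x+tv,\,x+(t+r)v) \tag{4}$$
is strictly increasing on $[0,1-r]$. Thus $f(x,x+rv)\le f(y-rv,y)$. Dividing by $r$ and letting $r\downarrow0$ gives $\langle F(x),v\rangle\le\langle F(y),v\rangle$.

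Since $f(x,\cdot)$ is convex, $S$ is the solution set of the variational inequality on $C$ for the continuous monotone map $F$. It is therefore compact and convex.

Theorem 2.1 gives $d^k\to0$. A bounded sequence whose steps tend to zero has a connected cluster set [9]. □

If $f$ is also pseudomonotone, then $f$ vanishes on $S\times S$. Since (4) is strictly increasing, $S$ is then a singleton. So our question does not arise for monotone bifunctions, nor for variational inequalities satisfying (1).

## 3 Convergence in codimension at most one

This section uses one further assumption:

**(R)** $f$ and $h$ are $C^2$, and $h(x,\cdot)$ is strongly convex on $D$, uniformly in $x\in D$.

Let $\mu>0$ be a common modulus of strong convexity of the functions $g(x,\cdot)$. Let $L\ge\mu$ be a common Lipschitz constant on $D$ of $F$, $G(x,\cdot)$, $G(\cdot,y)$ and all the maps $\sum_i\lambda_i\nabla c_i$, where $\lambda$ ranges over the multipliers. The vector $R(x)=G(x,y_\alpha(x))-F(x)$ satisfies
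$$\|R(x)\|\le L\|d(x)\|,\qquad\langle R(x),d(x)\rangle\ge\mu\|d(x)\|^2. \tag{5}$$

The line searches enter only through Theorem 2.1 and the next lemma.

**Lemma 3.1** *Under (R), both algorithms satisfy $\sum_{k:\,t_k\ge\bar t}\|d^k\|<\infty$ for every $\bar t>0$.*

**Proof.** We may assume that $\varepsilon$ is constant. For Algorithm 1, sum (3) and use that $\psi$ is bounded on $D$.

For Algorithm 2, let $y^k=y_\alpha(x^k)$. Strong convexity and (2) with $z=x^k$ give
$$0=g(x^k,x^k)\ge g(x^k,y^k)-\sum_i\lambda_i^kc_i(x^k)+\frac\mu2\|d^k\|^2.$$
By step 2, the sum is at most $\varepsilon^{-1}\|c^+(x^k)\|_p$. Hence $\mu\|d^k\|^2\le2\psi(x^k)$. The positive sequence $\psi(x^k)$ decreases, and it is multiplied by at most $1-\beta\bar t^2$ whenever $t_k\ge\bar t$. The series is thus dominated by a geometric one. □

For $x\in D\setminus S$, put $\hat d(x)=d(x)/\|d(x)\|$. We need three properties of this field. It changes little over a short step, two points never move directly away from each other, and near a solution its values approach a convex cone.

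**Lemma 3.2** *Suppose (R) holds.*

*a) For every $\eta>0$ there is $\bar t>0$ with the following property. If $x\in D\setminus S$, $x'\in D$ and $\|x'-x\|\le\bar t\|d(x)\|$, then $x'\notin S$ and $\|\hat d(x')-\hat d(x)\|\le\eta$.*

*b) If $x,x'\in D\setminus S$ are distinct and $e=(x-x')/\|x-x'\|$, then*
$$\max\{\|\hat d(x)-e\|,\ \|\hat d(x')+e\|\}>\mu/(5L).$$

*c) Given $x^*\in S$, put $A=\nabla^2_{yy}g(x^*,x^*)$ and*
$$T(s)=A(s-x^*)+F(s)-F(x^*),\qquad N=\{u:\langle T(s),u\rangle\ge0\ \ \forall s\in S\}.$$
*Then $\operatorname{dist}(\hat d(x),N)\to0$ as $x\to x^*$ in $D\setminus S$.*

**Proof.** Let $y,d,\lambda$ correspond to $x$, let $y',d',\lambda'$ correspond to $x'$, and put $r=\|x-x'\|$. Convexity of $c_i$ and $y'\in P(x')$ give
$$\ell_i(x,y')\le c_i(x')+\langle\nabla c_i(x),d'\rangle\le\langle\nabla c_i(x)-\nabla c_i(x'),d'\rangle.$$
Apply (2) at $x$ with $z=y'$ and at $x'$ with $z=y$. Adding the results yields
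$$\langle G(x,y)-G(x',y'),y-y'\rangle\le\langle\nu,d'\rangle-\langle\nu',d\rangle, \tag{6}$$
where
$$\nu=\sum_i\lambda_i\big(\nabla c_i(x)-\nabla c_i(x')\big),\qquad\nu'=\sum_i\lambda'_i\big(\nabla c_i(x)-\nabla c_i(x')\big).$$
Each of $\nu$, $\nu'$ and $F(x)-F(x')$ has norm at most $Lr$ and a nonnegative inner product with $x-x'$.

a) Put $Y=\|y-y'\|$. The left side of (6) is at least $\mu Y^2-LrY$, and $\|d'-d\|\le Y+r$. Thus $\mu Y^2\le Lr(2Y+2\|d\|+r)$. If $r\le\bar t\|d\|$, then $Y_0=Y/\|d\|$ satisfies
$$\mu Y_0^2\le L\bar t\,(2Y_0+2+\bar t).$$
Hence $\|d'-d\|/\|d\|\le Y_0+\bar t$ tends to zero with $\bar t$, uniformly in $x$ and $x'$.

b) Suppose both norms are at most $\eta=\mu/(5L)$, and put $a=\|d\|+\|d'\|$. Then $y-y'$ is within distance $\eta a$ of $(r+a)e$. By (5),
$$\langle R(x)-R(x'),e\rangle\ge(\mu-L\eta)a,\qquad\|R(x)-R(x')\|\le La.$$
It follows that
$$\langle R(x)-R(x'),y-y'\rangle\ge(\mu-2L\eta)\,a\,(r+a).$$
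The sign properties stated after (6) give
$$\langle F(x)-F(x'),y-y'\rangle\ge-Lr\eta a,\qquad\langle\nu,d'\rangle-\langle\nu',d\rangle\le Lr\eta a.$$
So (6) implies $(\mu-2L\eta)(r+a)\le2L\eta r$. This reads $3(r+a)\le2r$, a contradiction.

c) Let $s\in S$. Since $s\in P(x)$, we have $\langle F(x)+R(x),s-y\rangle\ge0$. Inequality (2) at $s$, with multiplier $\lambda^s$ and $z=y$, gives
$$\langle F(s),y-s\rangle\ge-\sum_i\lambda_i^sc_i(y)\ge-\sum_i\lambda_i^s\ell_i(x,y)-\frac L2\|d\|^2\ge-\frac L2\|d\|^2.$$
Add the two inequalities, and use (5) and the monotonicity of $F$:
$$\langle R(x),s-x\rangle+\langle F(s)-F(x),d\rangle\ge-\frac L2\|d\|^2.$$
As $x\to x^*$ we have $d\to0$ and $R(x)=Ad+o(\|d\|)$. Dividing by $\|d\|$ shows that every limit of $\hat d(x)$ lies in $N$. □

**Theorem 3.1** *Suppose (R) holds and $\dim S\ge n-1$. Then every infinite sequence generated by Algorithm 1 or 2 converges to a solution, and $\sum_k\|x^{k+1}-x^k\|<\infty$.*

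**Proof.** Fix $x^*\in\Omega$, take $T$ and $N$ from Lemma 3.2c), and write $\Delta_k=\|x^{k+1}-x^k\|$. We construct a Lipschitz function whose decrease near $x^*$ bounds the length of the path.

*Step 1: one exceptional axis.* The map $T$ is strongly monotone on $S$, so it has a Lipschitz inverse. Hence $T(S)$ cannot lie in a subspace of dimension less than $\dim S$. Choose $s_1,\dots,s_{n-1}\in S$ such that the vectors $T(s_j)$ are linearly independent. Let $a$ be their sum, and let $e$ be a unit vector orthogonal to all of them. Then
$$\langle a,u\rangle\ge0\ \text{ on }N,\qquad\langle a,u\rangle>0\ \text{ on }N\setminus\mathbb Re. \tag{7}$$

*Step 2: separating the two directions of the axis.* Put $\eta=\mu/(10L)$ and
$$U^\pm=\{x\in D\setminus S:\|\hat d(x)\mp e\|\le\eta\}.$$
Let $\Pi$ be the orthogonal projection onto $e^\perp$. There is $M>0$ such that, for unit vectors $u$, the inequality $\|u-e\|\le\eta$ is equivalent to $\langle e,u\rangle\ge M\|\Pi u\|$.

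Let $x\in U^+$ and $x'\in U^-$. By Lemma 3.2b), the direction of $x-x'$ is not within $\eta$ of $e$. Therefore $\langle e,x-x'\rangle\le M\|\Pi(x-x')\|$.

Choose $\bar x\in D$ maximizing $\langle e,\cdot\rangle$ on $D$, and define
$$W(x)=\inf\big\{M\|\Pi(x-x')\|-\langle e,x-x'\rangle:\ x'\in U^-\cup\{\bar x\}\big\}.$$
This function is $(M+1)$-Lipschitz on $\mathbb R^n$, and
$$W\ge0\text{ on }U^+,\qquad W\le0\text{ on }U^-,\qquad W(x+te)=W(x)-t. \tag{8}$$

Take $\bar t$ from Lemma 3.2a) with tolerance $\eta/2$, and put $\eta'=\min\{\eta/2,\,1/(2M+2)\}$. Call step $k$ *short* if $t_k<\bar t$. Call it *axial* if $\hat d(x^k)$ is within $\eta'$ of $e$ or of $-e$.

If a short step has direction within $\eta'$ of $e$, both its endpoints lie in $U^+$. By (8),
$$0\le W(x^{k+1})\le W(x^k)-\Delta_k+(M+1)\eta'\Delta_k\le W(x^k)-\Delta_k/2.$$
The case of $-e$ is symmetric. Thus every short axial step satisfies
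$$|W(x^{k+1})|\le|W(x^k)|-\Delta_k/2. \tag{9}$$

*Step 3: a length estimate.* By (7) and compactness, we may rescale $a$ so that $\langle a,u\rangle\ge M+3$ for all unit vectors $u\in N$ at distance at least $\eta'$ from both $e$ and $-e$. By Lemma 3.2c), there is a ball $B$ centred at $x^*$ such that every step starting in $B$ satisfies
$$\langle a,\hat d(x^k)\rangle\ge\begin{cases}-1/4&\text{if it is axial},\\ M+2&\text{otherwise}.\end{cases}$$

Put $V(x)=|W(x)|-\langle a,x\rangle$, and let $L_V$ be its Lipschitz constant. Every short step starting in $B$ decreases $V$ by at least $\Delta_k/4$. For axial steps this follows from (9), and for the others from the Lipschitz bound on $W$.

Let $E_i$ be the total length of the steps of index at least $i$ that are not short. By Lemma 3.1, $E_i\to0$. If $x^i,\dots,x^j\in B$, summation gives
$$\sum_{k=i}^{j-1}\Delta_k\le4L_V\|x^i-x^j\|+(4L_V+1)E_i. \tag{10}$$

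*Step 4: convergence.* Suppose $x^k\not\to x^*$. For every small $r>0$, the closed ball $B_r\subseteq B$ of centre $x^*$ and radius $r$ then misses infinitely many iterates.

Take indices $j\to\infty$ with $x^j\to x^*$. For each of them, let $i$ be the least index such that $x^i,\dots,x^j\in B_r$. Then $i\to\infty$ and, since $\Delta_k\to0$, also $\|x^i-x^*\|\to r$. Along a subsequence, $x^i\to s\in S$ with $\|s-x^*\|=r$.

Let $\omega(r)$ be the supremum of $\operatorname{dist}(\hat d(x),N)$ over $(B_r\cap D)\setminus S$. By the definition of $N$,
$$\langle T(s),x^j-x^i\rangle\ge-\omega(r)\,\|T(s)\|\sum_{k=i}^{j-1}\Delta_k.$$
Pass to the limit, using (10) and $\|T(s)\|\le2Lr$:
$$\mu r^2\le\langle T(s),s-x^*\rangle\le8LL_V\,\omega(r)\,r^2.$$
This fails for small $r$, because $\omega(r)\to0$. Hence $x^k\to x^*$, and (10) then gives finite length. □

**Corollary 3.1** *Suppose (R) holds. If $n\le2$, every infinite sequence generated by either algorithm converges. If $n\ge3$, its cluster set is a continuum contained in an affine subspace of dimension $n-2$.*

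**Proof.** Either Theorem 3.1 applies and $\Omega$ is a point, or $\Omega\subseteq S$ and $\dim S\le n-2$. □

## 4 Prescribed dynamics in codimension two

In this section $h(x,y)=\|y-x\|^2/2$. The sets $C$, $D$ and the parameters $\alpha$, $\beta$ are given, and the bifunction we construct depends on them. The other parameters of the algorithms are arbitrary.

For $n\ge3$, write
$$x=(w,z),\qquad y-x=(u,v),\qquad w,u\in\mathbb R^2,\quad z,v\in\mathbb R^{n-2}.$$
Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. The variable $w$ will rotate with weak damping and drive a drift of $z$. Such a coupling is familiar from Hopf points on lines of equilibria [10]. Our task is to realize an arbitrary drift without violating (1).

Let $Z\subseteq\mathbb R^{n-2}$ be compact and convex, with $\{0\}\times Z\subseteq\operatorname{int}C$. Consider a function $\chi(q)$ and a field $b(q,z)$, defined for $q>0$ and $z\in\mathbb R^{n-2}$, such that:

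- $0<\chi(q)\le q$, and both $\chi$ and $\chi b$ are $C^\infty$ up to $q=0$;
- $b$ and $\nabla_zb$ are bounded on bounded sets;
- for some $\bar\tau>0$, we have $z+\tau b(q,z)\in Z$ whenever $z\in Z$, $q>0$ and $0\le\tau\le\bar\tau$.

For $\kappa,\theta>0$, put $q=\|u\|^2$ and $\tilde v=v-\theta\chi(q)b(q,z)$, and define
$$f(x,y)=\langle Jw,u\rangle+\chi(q)\langle w,u\rangle+\|\tilde v\|^2\langle z,\tilde v\rangle+\frac\kappa2\big(q+\|\tilde v\|^2\big)-\frac\alpha2\|y-x\|^2. \tag{11}$$
This bifunction is $C^\infty$ and vanishes for $y=x$. Its diagonal map is linear: $F(w,z)=(Jw,0)$.

**Lemma 4.1** *There is $\kappa\ge2$ such that, for every small enough $\theta>0$, the bifunction (11) satisfies the assumptions of Section 2 and there is $r\in(0,1]$ with the following properties.*

*If $0<\|w^0\|\le r$ and $z^0\in Z$, each algorithm generates an infinite sequence with $z^k\in Z$ and $\rho_k:=\|w^k\|^2\downarrow0$. Moreover,*
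$$z^{k+1}=z^k+\tau_kb(q_k,z^k),\qquad0<\tau_k\le\theta\rho_k,\qquad\sum_k\tau_k=\infty, \tag{12}$$
$$\frac{\tau_k}{2\theta\kappa}\le1-\frac{\rho_{k+1}}{\rho_k}\le\frac{4\tau_k}{\theta\kappa}. \tag{13}$$
*Here $q_k=q(\rho_k)$ for a $C^1$ function with $q(0)=0$ and $q'(0)>0$. For Algorithm 2, the numbers $\tau_k$ do not depend on $z^0$.*

**Proof.** *Convexity.* Let $B$ be a closed ball containing $D$ in its interior. For $\theta=0$, the Hessian $\nabla^2_{yy}f$ is $\kappa I$ plus a matrix independent of $\kappa$. Fix $\kappa\ge2/\sqrt\beta$ so that this Hessian is at least $2I$ on $D\times B$. By continuity, it is at least $I$ there for small $\theta$.

If convexity on all of $\mathbb R^n$ is wanted, multiply $f$ by a cutoff in $y$ and add a large multiple of a suitable smooth convex function that vanishes near $D$. This does not affect the algorithms.

*Strict ∇-monotonicity.* The quantity $\sigma$ is the derivative of $f$ when $x$ and $y$ both move with velocity $(u,v)$. This motion leaves $u,v,q$ fixed, so
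$$\sigma=\chi q+\|\tilde v\|^2\langle v,\tilde v\rangle-\theta\chi\big\langle\kappa\tilde v+2\langle z,\tilde v\rangle\tilde v+\|\tilde v\|^2z,\ (\nabla_zb)v\big\rangle.$$
Substitute $v=\tilde v+\theta\chi b$ and use $q\ge\chi$. On $D\times D$ we get, with a constant $K_0$ independent of $\theta\in(0,1]$,
$$\sigma\ge\chi^2+\|\tilde v\|^4-K_0\theta\chi\big(\|\tilde v\|^2+\chi\big).$$
For small $\theta$, this is at least $(\chi^2+\|\tilde v\|^4)/2$, which vanishes only if $u=v=0$. Thus (1) holds.

*The subproblem.* The function $g(x,\cdot)$ is stationary when $\tilde v=0$ and
$$Jw+\chi(q)w+au=0,\qquad a:=\kappa+2\chi'(q)\langle w,u\rangle. \tag{14}$$
For small $w$, the implicit function theorem gives a unique small solution $u(w)=-Jw/\kappa+O(\|w\|^2)$. It is smooth, independent of $z$, and commutes with rotations. Consequently, $\|u(w)\|^2$ and the corresponding value of $-g$ are smooth radial functions of $w$. They can be written as $C^1$ functions $q(\rho)$ and $\phi(\rho)$ of $\rho=\|w\|^2$, with
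$$q(0)=\phi(0)=0,\qquad q'(0)=\kappa^{-2},\qquad\phi'(0)=(2\kappa)^{-1}.$$

Choose $r$ so small that, for $0<\|w\|\le2r$ and $z\in Z$, both $x$ and this stationary point lie in $C$, and
$$\frac1{3\kappa}\le\phi'\le\frac2{3\kappa},\qquad0<q\le\frac{2\rho}{\kappa^2},\qquad\phi\le\|u\|,\qquad\frac\kappa2\le a\le2\kappa,\qquad\chi(q)\le\min\Big\{\frac{\bar\tau}\theta,\frac\kappa8\Big\}.$$
Since $C\subseteq P(x)$, the stationary point is $y_\alpha(x)$. On this region we therefore have
$$d(x)=\big(u(w),\ \theta\chi(q)b(q,z)\big)\ne0,\qquad\psi(x)=\phi(\rho). \tag{15}$$

*The line search.* Let $0<\|w\|\le r$ and $z\in Z$. All trial points $x+td(x)$ with $0<t\le1$ lie in the region where (15) holds. Let $t$ be the accepted step, and put $\rho_+=\|w+tu\|^2$.

Since $\|d\|\ge\|u\|\ge\phi$, both rules in (3) imply $\phi(\rho)-\phi(\rho_+)\ge\beta t^2\phi(\rho)$. The bounds on $\phi'$ and $q$, with $\kappa^2\ge4/\beta$, give
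$$\rho-\rho_+\ge\beta t^2\rho/2\ge t^2q.$$
On the other hand, (14) gives $\rho-\rho_+=2t\chi\rho/a-t^2q$. Combining the two relations yields
$$t\chi\rho/a\le\rho-\rho_+\le2t\chi\rho/a.$$
With $\tau_k=\theta t_k\chi(q_k)$, induction now proves (13), the first two assertions in (12), $z^k\in Z$ and $\rho_k/2\le\rho_{k+1}<\rho_k$. In particular, the algorithm never stops.

Theorem 2.1 and (15) force $\rho_k\to0$, and then (13) forces $\sum_k\tau_k=\infty$. Finally, by (15), the test of Algorithm 2 involves only $w$. □

By (12), the $z$-component of either algorithm is exactly Euler's method for the field $b$. We first use this to track a slowly moving target.

**Theorem 4.1** *Let $n\ge3$, and let $K\subseteq\operatorname{int}C$ be a continuum contained in an affine subspace of dimension $n-2$. There are a $C^\infty$ bifunction satisfying the assumptions of Section 2 and a nonempty open set of starting points from which both algorithms have cluster set exactly $K$.*

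**Proof.** After a rigid change of coordinates, $K=\{0\}\times K'$. Let $Z$ be a compact convex neighbourhood of $K'$ with $\{0\}\times Z\subseteq\operatorname{int}C$.

Fix a base point in $K'$. Since $K'$ is compact and connected, for every $j$ it contains a finite $1/j$-dense chain that starts and ends at the base point and has consecutive distances below $1/j$. Concatenate these chains into a sequence $\pi_0,\pi_1,\dots$. Define
$$\xi(i+s)=\pi_i+\vartheta(s)(\pi_{i+1}-\pi_i),\qquad0\le s\le1,$$
where $\vartheta:[0,1]\to[0,1]$ is smooth, equal to $0$ near $0$ and equal to $1$ near $1$. Put $\xi=\pi_0$ on $(-\infty,0]$. Then $\xi:\mathbb R\to Z$ is smooth, each of its derivatives is bounded, $\xi'(s)\to0$ as $s\to+\infty$, and its limit set at $+\infty$ is $K'$.

Apply Lemma 4.1 with
$$\chi(q)=\exp(-1/q),\qquad b(q,z)=\xi(-\log q)-z,\qquad\bar\tau=1.$$
The product $\chi b$ is smooth at $q=0$, because the derivatives of $\xi(-\log q)$ grow at most like powers of $1/q$.

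Put $s_k=-\log q_k$, so that $s_k\to\infty$. Since $\rho q'(\rho)/q(\rho)\to1$ as $\rho\to0$, (13) gives $|s_{k+1}-s_k|=O(\tau_k)$. Hence $\|\xi(s_{k+1})-\xi(s_k)\|=o(\tau_k)$, and (12) yields
$$\|z^{k+1}-\xi(s_{k+1})\|\le(1-\tau_k)\|z^k-\xi(s_k)\|+o(\tau_k).$$
As $\sum_k\tau_k=\infty$, it follows that $z^k-\xi(s_k)\to0$. Since $s_k\to\infty$ and $s_{k+1}-s_k\to0$, the cluster set of $\{z^k\}$ is $K'$. This holds for all $0<\|w^0\|<r$ and $z^0\in\operatorname{int}Z$. □

Together with Corollary 3.1, this gives a characterization.

**Corollary 4.1** *Let $n\ge3$ and $K\subseteq\operatorname{int}C$. For either algorithm, the following are equivalent.*

*a) $K$ is the cluster set of an infinite run for some data satisfying (R) and the assumptions of Section 2.*

*b) The same holds with a $C^\infty$ bifunction and the Euclidean regularizer.*

*c) $K$ is a continuum whose affine hull has dimension at most $n-2$.*

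The proof of Theorem 4.1 uses a function that is flat at the origin. The next theorem shows that polynomial data do not restore convergence. Its shadowing step is the classical asymptotic phase argument (see [11]).

**Theorem 4.2** *Let $n\ge3$, let $Z$ be the closed unit ball of $\mathbb R^{n-2}$, and suppose $\{0\}\times Z\subseteq\operatorname{int}C$. Let $b$ be a polynomial vector field with $\langle b(z),z\rangle<0$ for $\|z\|=1$. There are a polynomial bifunction satisfying the assumptions of Section 2 and a number $r>0$ with the following properties.*

*a) For either algorithm and any start with $0<\|w^0\|\le r$ and $z^0\in Z$, there are a solution $\zeta$ of $\zeta'=b(\zeta)$ on $[0,\infty)$ and times $0=s_0<s_1<\cdots$ such that*
$$s_k\to\infty,\qquad s_{k+1}-s_k\to0,\qquad\|z^k-\zeta(s_k)\|\le\|w^k\|^2\to0.$$
*In particular, $\Omega=\{0\}\times\omega(\zeta)$, where $\omega(\zeta)$ is the limit set of $\zeta$.*

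*b) For Algorithm 2, every solution with $\|\zeta(0)\|<1$ arises in this way.*

**Proof.** Take $\chi(q)=q$ and $b(q,z)=b(z)$, so that (11) is a polynomial. Short Euler steps preserve $Z$: near the unit sphere they decrease $\|z\|$, and elsewhere they do not reach it. Thus Lemma 4.1 applies.

Cut off $b$ smoothly outside the ball of radius 3. Let $\Phi_s$ be the flow of the resulting field, and let $\ell$ bound both its norm and its Lipschitz constant. Choose $\theta\le1/(4\kappa\ell)$ in Lemma 4.1, and put $s_k=\sum_{j<k}\tau_j$. By (12) and (13), for $j\ge k$,
$$\tau_j\le\theta\rho_k\exp\big(-2\ell(s_j-s_k)\big),\qquad\ell\tau_j\le1/8.$$

We have $\|z^{j+1}-\Phi_{\tau_j}(z^j)\|\le\ell^2\tau_j^2/2$, and $\Phi_{-s}$ is $\exp(\ell s)$-Lipschitz for $s\ge0$. Therefore
$$\begin{aligned}\sum_{j\ge k}\big\|\Phi_{s_k-s_{j+1}}(z^{j+1})-\Phi_{s_k-s_j}(z^j)\big\|&\le\frac{\ell^2}2\sum_{j\ge k}\tau_j^2\exp\big(\ell(s_{j+1}-s_k)\big)\\&\le\ell^2\theta\rho_k\sum_{j\ge k}\tau_j\exp\big(-\ell(s_{j+1}-s_k)\big)\\&\le\ell\theta\rho_k\le\rho_k.\end{aligned}$$
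The case $k=0$ shows that $\Xi(z^0)=\lim_j\Phi_{-s_j}(z^j)$ exists. The general case shows that $\zeta(s)=\Phi_s(\Xi(z^0))$ satisfies $\|z^k-\zeta(s_k)\|\le\rho_k$. This curve stays in the ball of radius 3 for $s\ge0$, so it solves the original equation. This proves a).

For b), let $\|\zeta_0\|<1$, and fix $w^0$ with $0<\|w^0\|\le r$ and $\rho_0\le1-\|\zeta_0\|$. The $\tau_j$ do not depend on $z^0$, so the limit defining $\Xi$ is uniform and $\Xi$ is continuous on $Z$. Since $\|\Xi(z)-z\|\le\rho_0$, the map $z\mapsto\zeta_0+z-\Xi(z)$ sends $Z$ into itself. Brouwer's theorem gives $z^0$ with $\Xi(z^0)=\zeta_0$. □

**Example 4.1** For $n=4$, take $b(z)=Jz+(1/4-\|z\|^2)z$. Every nonzero trajectory has the circle $\|z\|=1/2$ as its limit set. If $0<\|w^0\|\le r$ and $\|w^0\|^2<\|z^0\|\le1$, then $\zeta(0)\ne0$. Both algorithms then cluster at every point of this circle in the plane $w=0$.

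For $n=5$, the Lorenz field points into the unit ball after a translation and a rescaling. Its attractor contains a dense forward orbit [12]. A copy of the attractor is therefore a cluster set of Algorithm 2 for a polynomial bifunction.

The last example shows that (R) cannot be dropped from Corollary 3.1. Under the $C^1$ assumptions of [1], convergence can fail in the plane.

**Example 4.2** Let $n=2$, $x=(w,z)$, $y-x=(u,v)$ and $C\supseteq[-1,1]\times[-4,4]$. Consider the $C^2$ function
$$H_0(a,b)=\frac{a^8}8+\frac{(1+a^2)b^2}2+a^6b\sin\log|a|.$$
Its second derivatives are
$$\partial_{aa}H_0=7a^6+b^2+O(a^4|b|),\qquad\partial_{ab}H_0=2ab+O(|a|^5),\qquad\partial_{bb}H_0=1+a^2.$$
Hence its Hessian is positive definite in a punctured neighbourhood of the origin.

Cut off $H_0$ inside that neighbourhood. Add a large multiple of a smooth convex function that vanishes on a smaller disc, has positive definite Hessian outside it, and grows quadratically with bounded Hessian. Finally, multiply by a small $\epsilon>0$. The result is a strictly convex, superlinear function $H$ with $\nabla^2H\preceq I/(\alpha+1)$ and $H=\epsilon H_0$ near the origin. Its conjugate $Q$ is $C^1$ and $(\alpha+1)$-strongly convex, and $Q(0)=0$.

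For small $r>0$, let $E$ be the closure of the arc
$$\nabla H(-w,0)=\epsilon\,(-w^7,\ w^6\sin\log w),\qquad0<w\le r.$$
Choose a smooth function $\eta\ge0$ that vanishes exactly on $E$ and is constant outside a compact set. Put
$$f(x,y)=wu+Q(u,v)-\frac\alpha2(u^2+v^2)+\theta\,\eta(u,v)\,zv.$$
For small $\theta>0$, $f(x,\cdot)$ is convex for all $x\in D$. Moreover, $\sigma=u^2+\theta\eta(u,v)v^2$ is positive for $(u,v)\ne0$, because $E$ meets the line $u=0$ only at the origin.

Both $\eta$ and $\nabla\eta$ vanish on $E$. Hence $d(x)=\nabla H(-w,0)$ for small $w>0$ and $|z|\le3$. With $\tau_k=\epsilon t_k(w^k)^6$, the iteration reads
$$w^{k+1}=(1-\tau_k)w^k,\qquad z^{k+1}=z^k+\tau_k\sin\log w^k.$$
Each step changes $z^k-\cos\log w^k$ by $O(\tau_k^2)$, and $\tau_k^2\le\epsilon(w^0)^5(w^k-w^{k+1})$.

Start from $z^0=0$ and a small $w^0>0$. Then $|z^k|\le3$ for all $k$, and $z^k-\cos\log w^k$ converges. Theorem 2.1 gives $w^k\to0$, so the cluster set is a segment of length 2.

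## 5 Conclusions

For $C^2$ data and a strongly convex regularizer, the iterates of the methods of [1] converge when the solution set has codimension at most one. For $n\ge3$, their possible cluster sets in the interior of the feasible region are exactly the continua lying in affine subspaces of codimension two. Thus the conclusion of [1] cannot be strengthened to convergence of the whole sequence, either for $C^\infty$ data when $n\ge3$ or for polynomial data when $n\ge4$.

The closest analogue of Theorem 3.1 concerns Fejér monotone sequences, which converge if their steps vanish and the reference set has codimension at most one [13]. That result does not apply here. A sequence that is Fejér monotone with respect to $S$ and has a cluster point in $S$ must converge, so Section 4 shows that the present methods lack this property. The function $W$ in the proof of Theorem 3.1 takes its place.

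Descent methods for analytic or semialgebraic functions converge under an angle or relative error condition [14, 15]. In Theorem 4.2, the gap function is analytic near the cluster set and comparable to the squared distance from $S$. What fails is the angle condition, since the search direction becomes orthogonal to the gradient.

Nonconvergent iterates are known for several methods of smooth convex optimization [16, 17], for the subgradient method [18] and for fictitious play [19]. Learning dynamics in general matrix games can approximate arbitrary flows [20]. In our constructions the equivalent variational inequality is linear and monotone, and the gap function decreases to zero, yet the prescribed limit set is attained exactly.

We have not settled whether analytic data force convergence for $n=3$, or which cluster sets occur when the gradients are only Lipschitz continuous.
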